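# Belief Networks with Pairwise Hidden Variables Can Lose Almost All Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CI-to-BN algorithm builds a belief network whose hidden variables have two children each, with the aim of keeping all observed dependencies and independencies. We determine how badly such a network can fit the data. For all large $n$ there is a positive faithful distribution of $n$ binary variables, generated with one hidden cause, whose Kullback–Leibler divergence from every such network is at least $n-O(\sqrt n\log^2 n)$ bits. This holds for any number of pairwise hidden variables with any numbers of states, provided the network keeps the dependencies and independencies. Conversely, a suitable pairwise network always achieves $n-\Omega(\sqrt n)$. For models built from independent hidden causes with at most $r$ children, $2\le r\le n-2$, we also find the maximal divergence as the number $q=2^\ell$ of visible states grows. In units of $\log q$ it is $(\sqrt n-\sqrt{r-1})^2$, up to an additive term $r$.

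## 1 Introduction

A belief network serves two purposes. Its graph records conditional independencies, and its tables supply the probabilities with which one reasons. When every relevant variable is observed, a graph with the right independencies can always be given the right tables. Under causal insufficiency the two purposes come apart.

The Causal Inference (CI) algorithm of Spirtes, Glymour and Scheines [18] returns a partially oriented graph in which bidirected edges signal hidden common causes. Kłopotek [10] asked whether a belief network can be made from this graph without guessing further hidden variables. His CI-to-BN algorithm uses one hidden variable for each bidirected edge, and he sketched a proof that the result keeps all dependencies and independencies. Corresponding theorems for ancestral graphs were proved by Richardson and Spirtes [15] and Zhang [20]. Pairwise hidden variables therefore suffice for the first purpose.

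They do not suffice for the second. Three copies of one random bit cannot be produced by three pairwise causes (see Fritz [7], Steudel and Ay [19], and Evans [4]). The size of this defect is less well understood. Counting parameters does not reveal it, since splitting a hidden cause into pairwise ones does not lower the dimension of the model [5].

The best quantitative bound we know comes from Finner's inequality [6, 14]. If $n$ variables depend only on independent causes with at most $r$ children each, their distribution satisfies $Q(x)\le\prod_i Q_i(x_i)^{1/r}$. Hence
$$D(P\|Q)\ \ge\ \tfrac1r\sum_i H(P_i)-H(P),$$
where the right side is the quantity studied in [19]. For binary variables and $r=2$ this gives at best $n/2-1$ bits, while independent fair coins never lose more than $n$ bits. Maximal divergences are known for the independence model [1], and upper bounds are known for several models with hidden variables of bounded size [13].

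This leaves open whether CI-to-BN, or an improved version that adds more pairwise hidden variables, always saves a fixed fraction of the $n$ bits. We show that it does not. Among pairwise networks that keep the dependencies and independencies, the worst-case saving is $\sqrt n$ up to a factor $O(\log^2 n)$ (Theorem 1). It remains $o(n)$ when hidden variables may have $\log n/(2\log\log n)$ children. For independent causes and large alphabets we also obtain the leading constant (Theorem 2).

The lower bounds rest on a compression argument. The hidden variables may have arbitrarily many states, but the strings to which they give high probability can be traced by a much smaller network. There are too few small networks to fit a random code.

## 2 The CI-to-BN Algorithm

We fix the notation first. We write $\log$ for the logarithm to base 2, and $[n]=\{1,\dots,n\}$.

- **(i)** A *network* is a finite dag with $n$ visible nodes and any number of hidden nodes. Visible variables have $q$ states. Hidden variables have any finite number of states, which is no restriction [16]. The set of visible distributions that $G$ can generate is $\mathcal M(G)$.
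- **(ii)** The *reach* of a hidden node is the set of visible nodes to which it has a directed path with only hidden inner nodes. A network has *order $r$* if every reach has at most $r$ elements. It is *pairwise* if it has order 2.
- **(iii)** For a visible node $v$, the set $\mathrm{pa}(v)$ consists of the other visible nodes that have a directed path to $v$ with only hidden inner nodes.
- **(iv)** A network $B$ *matches* $G$ if both have the same d-separations among visible nodes. A distribution $P\in\mathcal M(G)$ is *faithful* if its conditional independencies are exactly these d-separations.
- **(v)** The *loss* of $B$ on $P$ is $D(P\|B)=\inf_{Q\in\mathcal M(B)}D(P\|Q)$, where $D(P\|Q)=\sum_xP(x)\log(P(x)/Q(x))$. It is at most $n\log q$, because $\mathcal M(B)$ contains the uniform distribution.
- **(vi)** The *source model* $\mathcal S_r(n,q)$ consists of the laws of $(X_1,\dots,X_n)$ with $X_i=f_i((\lambda_e)_{e\ni i})\in[q]$. Here the *sources* $\lambda_e$ are independent and finite-valued, one for each nonempty $e\subseteq[n]$ with $|e|\le r$. We put
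$$\Delta_r(n,q)=\sup_P\ \inf_{Q\in\mathcal S_r(n,q)}D(P\|Q).$$

Write each node $a$ of a network as a function of its parents and an independent noise $U_a$, and substitute for the hidden nodes. This gives
$$X_v=f_v\big(X_{\mathrm{pa}(v)},\,U_{\Gamma(v)}\big),\tag{1}$$
where $\Gamma(v)$ consists of $v$ and the hidden nodes whose reach contains $v$.

We need only the following outline of the algorithms in [18] and [10].

**CI followed by CI-to-BN**
Input: a distribution faithful to a network $G$.
Output: a pairwise network.

- **A)** Join two visible nodes if no set of other visible nodes separates them. Otherwise record a separating set.
- **B)** If nonadjacent nodes $u,w$ have a common neighbour $v$ outside their recorded set, put arrowheads at $v$ on both edges.
- **C)** Apply the remaining orientation rules of CI. They are sound [18, Chapter 6]. In particular, they remove no arrowhead and place none at a node without parents in $G$.
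- **D)** Keep all arrowheads, and turn each edge that is not bidirected into a directed edge. Replace each bidirected edge by a parentless hidden node with two children.

We use one form of Chernoff's bound. If $Y$ is a sum of independent terms with values in $[0,c]$, then
$$\Pr(Y>y)\le\exp\big((2\,\mathbb EY-y)/c\big).\tag{2}$$
This follows from $e^u\le1+2u$ on $[0,1]$ and Markov's inequality.

## 3 From the Right Independencies to the Wrong Distribution

**Theorem 1.** *Let the visible variables be binary.*

*(i) There is a constant $C$ with the following property. For all large $n$ there are a network $G$ with $n$ visible nodes and one hidden node, and a strictly positive faithful $P\in\mathcal M(G)$, such that*
$$D(P\|B)\ \ge\ n-C\sqrt n\log^2n$$
*for every pairwise network $B$ that matches $G$. The output of CI-to-BN on $P$ is such a network.*

*(ii) For every network $G$ with $n\ge2$ visible nodes there is a matching pairwise network $B$ such that $D(P\|B)\le n-\lfloor\sqrt{n/2}\rfloor$ for all $P\in\mathcal M(G)$.*

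We prove claim (i) in Sections 3.1–3.3 and claim (ii) in Section 3.4.

### 3.1 Forcing the bidirected edges

A logarithmic number of auxiliary variables reduces claim (i) to the source model. For large $n$ put $k=\lceil\log n\rceil$ and $n'=n-2k$, and choose distinct $k$-element sets $I_1,\dots,I_{n'}\subseteq[2k]$. The network $G_n$ has visible nodes $X_1,\dots,X_{n'},Z_1,\dots,Z_{2k}$ and one hidden node $W$. Its edges are $W\to X_i$ for all $i$, and $Z_a\to X_i$ for $a\in I_i$.

**Lemma 1.** *Suppose that $D(P_0\|Q_0)\ge d$ for all $Q_0\in\mathcal S_r(n',q)$. Then some strictly positive faithful $P\in\mathcal M(G_n)$ satisfies $D(P\|B)\ge d-1$ for every network $B$ of order $r$ that matches $G_n$. The output of CI-to-BN on $P$ matches $G_n$.*

*Proof.* Two nodes are d-connected given the empty set exactly when they have a common ancestor, where a node counts as its own ancestor. In $G_n$, and hence in $B$, this holds for $Z_a$ and $X_i$ exactly when $a\in I_i$. A directed path from $X_i$ to $X_j$ in $B$ would therefore imply $I_i\subseteq I_j$, which is false for $i\ne j$. So in $B$ each set $\mathrm{pa}(X_i)$ contains only $Z$-nodes.

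Write $Q\in\mathcal M(B)$ in the form (1), and fix a value $z$ of $Z$. As in the deletion argument of [3], let $Q_0$ be the law of $(f_i(z,U_{\Gamma(X_i)}))_i$. Each noise occurs in at most $r$ of these functions, so $Q_0\in\mathcal S_r(n',q)$. Moreover $Q(x,z)\le Q_0(x)$ for all $x$.

The distribution $P^*=P_0\times\delta_z$ lies in $\mathcal M(G_n)$: let $W$ hold the whole vector $X$. For a dag with fixed state spaces of size at least two, almost all parameters give a faithful distribution [11]. So for every $\varepsilon>0$ there is a strictly positive faithful $P\in\mathcal M(G_n)$ with $P\ge(1-\varepsilon)P^*$ and $H(P)\le H(P_0)+\varepsilon$. Since $\log(1/Q)\ge0$,
$$D(P\|Q)\ \ge\ (1-\varepsilon)\sum_xP_0(x)\log\frac1{Q_0(x)}-H(P_0)-\varepsilon\ \ge\ d-\varepsilon\big(d+H(P_0)+1\big).$$
For small $\varepsilon$ this is at least $d-1$, uniformly in $B$ and $Q$.

Now run the algorithm on $P$. Step A keeps all pairs $X_iX_j$, and the pairs $Z_aX_i$ with $a\in I_i$. For $i\ne j$ take $a\in I_i\setminus I_j$. Conditioning on $X_i$ opens the path $Z_a\to X_i\leftarrow W\to X_j$, so step B puts an arrowhead at $X_i$ on the edge $X_iX_j$. By symmetry this edge becomes bidirected. Applied to two $Z$-parents of $X_i$, step B also puts an arrowhead at $X_i$ on each edge $Z_aX_i$. No $Z_a$ receives an arrowhead.

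The output is thus $G_n$ with $W$ replaced by one hidden parent for each pair $X_i,X_j$. It has the same latent projection as $G_n$, and hence the same visible d-separations. ∎

### 3.2 Random codes

The next lemma is a counting argument of the kind used for random data structure problems [12]. The *density* of $F\subseteq\mathcal X$ is $|F|/|\mathcal X|$.

**Lemma 2.** *Let $\mathcal Q$ be a class of distributions on a finite set $\mathcal X$, let $a,s\ge1$ be integers, and let $t\ge0$. Let $\mathcal F$ be a family of subsets of $\mathcal X$, each of density at most $2^{-2s}$, with $\ln|\mathcal F|\le2^a$. Suppose that for each $Q\in\mathcal Q$ there is a random $F\in\mathcal F$ such that*
$$Q(x)\ge2^{-t}\quad\Longrightarrow\quad\Pr(x\in F)\ge2^{-s}.$$
*Then some $P$ satisfies $D(P\|Q)\ge(1-4\cdot2^{-s})\,t-a-2s$ for all $Q\in\mathcal Q$.*

*Proof.* Draw a list of $K=2^{a+2s}$ independent uniform points of $\mathcal X$. By (2), a given $F\in\mathcal F$ contains more than $4\cdot2^a$ entries with probability at most $\exp(-2\cdot2^a)$. So we can fix a list for which this happens for no $F\in\mathcal F$. Let $P$ be its empirical distribution. Then $H(P)\le a+2s$.

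Given $Q$, let $K'$ be the number of entries $x$ with $Q(x)\ge2^{-t}$. The random set $F$ contains at least $2^{-s}K'$ entries on average, so $K'\le4\cdot2^{-s}K$. Every other entry has $\log(1/Q(x))>t$. Hence $\mathbb E_P\log(1/Q)\ge(1-4\cdot2^{-s})t$. ∎

### 3.3 Compressing a pairwise network

**Lemma 3.** *There is a constant $C_0$ such that the following holds for large $n$, with $s=\lceil C_0\sqrt n\log^2n\rceil$. There is a set $\mathcal N$ of distributions on $\{0,1\}^n$ with $\ln|\mathcal N|\le2^s$, and for each $Q\in\mathcal S_2(n,2)$ there is a random $Q'\in\mathcal N$, such that*
$$\Pr\big(Q'(x)\ge2^{-s}Q(x)\big)\ \ge\ 2^{-s}\qquad\text{whenever }Q(x)\ge2^{-n}.$$

This lemma implies claim (i). Apply Lemma 2 to the sets $\{x:Q'(x)\ge2^{2s-n}\}$ for $Q'\in\mathcal N$, with $a=s$ and $t=n-3s$. We obtain a distribution whose divergence from every member of $\mathcal S_2(n,2)$ is at least $n-6s-1$. Use this with $n'$ in place of $n$, and apply Lemma 1.

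To prove Lemma 3 we discard about $\sqrt n$ nodes, group the remaining sources into bundles, and replace each bundle by a short list of samples. The parameters are
$$N=\Big\lceil\frac{\sqrt n}{\ln n}\Big\rceil,\qquad\theta=\frac1{2\ln n},\qquad\beta=25\ln^2n,\qquad M=\Big\lceil n\,(ne^{9\beta})^{2/\theta}\Big\rceil .$$
Thus $N^2\le n$ and $\ln M=O(\ln^3n)$. Let $J$ be the number of subsets of $[n]$ of size at most $2\sqrt n$, so that $\ln J=O(\sqrt n\ln n)$.

**Smoothing.** Call the two-element subsets of $[n]$ *edges*. Let $\lambda$ be the vector of edge sources and $\nu$ its product law. Expectations over $\lambda$ refer to $\nu$ unless marked otherwise. After summing out the one-element sources we have
$$Q(x)=\mathbb E\prod_ig_i(x_i\mid\lambda),$$
where the conditional distribution $g_i$ depends only on the edges at $i$.

Replace each $g_i$ by $(1-2/n)g_i+1/n$, and keep the name $g_i$. Now $g_i\ge1/n$, and the new probability $p(x)$ of $x$ satisfies $p(x)\ge(1-2/n)^nQ(x)\ge Q(x)/16$.

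**The small network.** It is drawn as follows.

- **A)** Choose $T$ uniformly among the $J$ subsets of $[n]$ of size at most $2\sqrt n$. Let $E_T$ be the set of edges disjoint from $T$. For $i\notin T$ put $\bar g_i=\mathbb E[g_i\mid\lambda_{E_T}]$.
- **B)** Independently choose two uniform maps $\gamma,\gamma':[n]\to[N]$. Give the edge $\{i,j\}$ with $i<j$ the colour $(\gamma(i),\gamma'(j))$. The *bundle* $E_c$ consists of the edges of $E_T$ with colour $c$.
- **C)** For each colour $c$, independently draw $M$ independent copies of $\lambda_{E_c}$. An index vector $k\in[M]^{[N]^2}$ selects copy number $k_c$ in each bundle, and so defines a value $\lambda^k$ of $\lambda_{E_T}$.
- **D)** Put
$$\hat Q(x)=2^{-|T|}\,M^{-N^2}\sum_k\ \prod_{i\notin T}\bar g_i(x_i\mid\lambda^k).$$
Obtain $Q'$ from $\hat Q$ by rounding each $\bar g_i(1\mid\lambda^k)$ to a nearest multiple of $n^{-2}$ and adjusting $\bar g_i(0\mid\lambda^k)$ accordingly.

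Since $\bar g_i\ge1/n$, we have $Q'\ge(1-1/n)^n\hat Q\ge\hat Q/4$.

The factor of node $i$ involves only colours of the form $(\gamma(i),\cdot)$ or $(\cdot,\gamma'(i))$. So $Q'$ is determined by $T,\gamma,\gamma'$ and at most $n$ tables of $M^{2N}$ rounded numbers. Let $\mathcal N$ be the set of all distributions described by such data. Then
$$\ln|\mathcal N|\le\ln J+2n\ln N+nM^{2N}\ln(n^2+1)=2^{O(\sqrt n\log^2n)}.$$

**Weights on the edges.** Fix $x$ with $Q(x)\ge2^{-n}$. Write $g(\lambda)=\prod_ig_i(x_i\mid\lambda)$ and $p=\mathbb Eg$, so that $p\ge e^{-n}$ for large $n$. Let $\mu=g\nu/p$ be the posterior law of the sources. For a set $F$ of edges, the density of its marginal on $F$ is $\rho_F=\mathbb E[g\mid\lambda_F]/p$.

**Lemma 4.** *There are weights $w_e(\lambda)\in[0,1]$ with the following properties, where $w(F)=\sum_{e\in F}w_e$.*

*(a) $\mu\big(\sum_ew_e\le n\big)\ge1/2$.*

*(b) $\mathbb E_\mu\big[\rho_F^{\theta/2}\,\mathbf 1\{w(F)\le y\}\big]\le e^{9y}$ for every edge set $F$ and every $y\ge0$.*

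*Proof.* Order the edges and put
$$\kappa_e=\frac{\mathbb E[g\mid\lambda_{\le e}]}{\mathbb E[g\mid\lambda_{<e}]},\qquad w_e=1-\mathbb E\big[\sqrt{\kappa_e}\mid\lambda_{<e}\big].$$
Under $\mu$, the conditional density of $\lambda_e$ given $\lambda_{<e}$ is $\kappa_e$. In particular $\mathbb E[\kappa_e\mid\lambda_{<e}]=1$, and so $0\le w_e<1$. Also $\prod_e\kappa_e=g/p\le e^n$. Changing $\lambda_e$ affects two factors of $g$, each by a ratio of at most $n$, so $\kappa_e\le n^2$.

(a) We have $\mathbb E_\mu[\kappa_e^{-1/2}\mid\lambda_{<e}]=1-w_e$. Hence $\prod_e\kappa_e^{-1/2}/(1-w_e)$ has $\mu$-mean 1. This product is at least $\exp(\sum_ew_e-n/2)$. Markov's inequality gives $\mu(\sum_ew_e>n)\le e^{-n/2}$.

(b) For $0\le u\le n^2$,
$$u^{1+\theta}-1-(1+\theta)(u-1)\le9(\sqrt u-1)^2.$$
Indeed, for $u\le4$ the bound $u^\theta\le1+\theta(u-1)$ shows that the left side is at most $\theta(u-1)^2\le9(\sqrt u-1)^2$. For $4\le u\le n^2$ we have $u^\theta<3$, so the left side is at most $2u\le8(\sqrt u-1)^2$.

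Put $u=\kappa_e$ and average over $\lambda_e$. Since $\mathbb E[(\sqrt{\kappa_e}-1)^2\mid\lambda_{<e}]=2w_e$, we get $\mathbb E_\mu[\kappa_e^\theta\mid\lambda_{<e}]\le1+18w_e$. With $R=\prod_{e\in F}\kappa_e$, successive conditioning gives
$$\mathbb E_\mu\big[R^\theta e^{-18w(F)}\big]\le1 .$$

Next,
$$\mathbb E_\mu[\rho_F/R]=\mathbb E\Big[\rho_F\prod_{e\notin F}\kappa_e\Big]=1.$$
To see the last equality, fix $\lambda_F$ and sum out the other sources in decreasing order. What remains is $\mathbb E\rho_F=1$. By the inequalities of Cauchy–Schwarz and Jensen, the expectation in (b) is at most
$$\big(\mathbb E_\mu(\rho_F/R)^\theta\big)^{1/2}\,\big(\mathbb E_\mu\big[R^\theta\,\mathbf 1\{w(F)\le y\}\big]\big)^{1/2}\le e^{9y}.\qquad∎$$

**Lemma 5.** *Let fixed edge weights in $[0,1]$ have total at most $n$, and total at most $\sqrt n$ at each node. With probability at least $1/2$ over $\gamma,\gamma'$, every colour has weight at most $\beta$.*

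*Proof.* By (2), a sum of independent terms in $[0,c]$ with mean at most $c\ln n$ exceeds $5c\ln n$ with probability at most $n^{-3}$. We use this three times.

Put $y_{aj}=\sum_{i<j,\ \gamma(i)=a}w_{ij}$. Its mean is at most $\sqrt n/N\le\ln n$, so $c=1$ gives $y_{aj}\le5\ln n$.

Grouped by $i$, the sum $\sum_jy_{aj}$ has independent terms in $[0,\sqrt n]$ and mean at most $n/N\le\sqrt n\ln n$. This gives $\sum_jy_{aj}\le5\sqrt n\ln n$.

Fix a map $\gamma$ satisfying all these bounds. The colour $(a,b)$ has weight $\sum_jy_{aj}\mathbf 1\{\gamma'(j)=b\}$. The terms lie in $[0,5\ln n]$ and the mean is at most $5\ln^2n$. This gives the bound $25\ln^2n$.

The total failure probability is at most $(nN+N+N^2)/n^3\le1/2$. ∎

**Completion of the proof of Lemma 3.** Let $A$ be the set of $\lambda$ for which $w(E_c)\le\beta$ for all colours $c$. It depends on $T,\gamma,\gamma'$.

If $\sum_ew_e(\lambda)\le n$, then at most $2\sqrt n$ nodes carry weight more than $\sqrt n$. With probability $1/J$, the set $T$ consists of exactly these nodes. In that case Lemma 5, applied to the weights on $E_T$, gives $\lambda\in A$ with probability at least $1/2$. By Lemma 4(a), the mean of $\mu(A)$ is therefore at least $2\eta$, where $\eta=1/(8J)$. It follows that $\mu(A)\ge\eta$ with probability at least $\eta$. Fix $T,\gamma,\gamma'$ for which this holds.

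For a set $S$ of colours, let $\lambda_S$ and $\rho_S$ refer to the edge set $\bigcup_{c\in S}E_c$. Put
$$\tau=(6/\eta)^{2/\theta},\qquad\tau_S=\tau\,(ne^{9\beta})^{2|S|/\theta}\le\tau\,(M/n)^{|S|}.$$
Lemma 4(b) and Markov's inequality give
$$\mu\big(A\cap\{\rho_S>\tau_S\}\big)\le\tau_S^{-\theta/2}e^{9\beta|S|}=\frac\eta6\,n^{-|S|}.$$
Since $\sum_Sn^{-|S|}=(1+1/n)^{N^2}\le3$, the set
$$A'=\{\lambda\in A:\ \rho_S\le\tau_S\text{ for all }S\}$$
satisfies $\mu(A')\ge\eta/2$.

We finish with a second moment calculation, as in the mutual covering lemma [2]. Define
$$\varphi=\mathbb E[\,g\,\mathbf 1_{A'}\mid\lambda_{E_T}]/p,\qquad Y=M^{-N^2}\sum_k\varphi(\lambda^k).$$
An edge outside $E_T$ has at most one end outside $T$. So the factors $g_i$ with $i\notin T$ are independent given $\lambda_{E_T}$. The other factors are at most 1. Hence $p\varphi\le\prod_{i\notin T}\bar g_i$, and
$$\hat Q(x)\ge2^{-|T|}\,p\,Y.$$

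Over the samples of step C we have $\mathbb EY=\mu(A')$. Suppose that $k$ and $k'$ agree exactly on the colours in $S$. Using $\mathbb E[\varphi\mid\lambda_S]\le\rho_S$, we get
$$\mathbb E\big[\varphi(\lambda^k)\varphi(\lambda^{k'})\big]=\mathbb E\big[\mathbb E[\varphi\mid\lambda_S]^2\big]\le\mathbb E[\varphi\rho_S]=\mathbb E_\mu[\mathbf 1_{A'}\rho_S]\le\tau_S\,\mu(A').$$
Such pairs form a fraction at most $M^{-|S|}$ of all pairs $(k,k')$. Summing over $S$ gives $\mathbb EY^2\le3\tau\mu(A')$. By the Paley–Zygmund inequality,
$$\Pr(Y\ge\eta/4)\ \ge\ \frac{\mu(A')}{12\tau}\ \ge\ \frac\eta{24\tau}.$$

Altogether, with probability at least $\eta^2/(24\tau)$,
$$Q'(x)\ \ge\ 2^{-2\sqrt n}\,\frac\eta{256}\,Q(x).$$
We have $\ln(1/\eta)=O(\sqrt n\ln n)$ and $\ln\tau=O(\sqrt n\ln^2n)$. This proves Lemma 3 for large enough $C_0$, and with it claim (i). ∎

### 3.4 What pairwise hidden variables always achieve

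For claim (ii), form the maximal ancestral graph of $G$. It joins two visible nodes when no set of other visible nodes d-separates them. The edge is $u\to v$ if $u$ is an ancestor of $v$, and it is bidirected if neither node is an ancestor of the other. Replace each bidirected edge by a parentless hidden node with two children. The resulting pairwise network $B$ matches $G$ [15, Sections 4 and 6].

Let $P\in\mathcal M(G)$ and $b=\lfloor\sqrt{n/2}\rfloor$. Remove disjoint cliques of size $b$ from the ancestral graph until $b$ cliques have been removed or none is left.

*Case 1: $b$ cliques are removed.* Order each clique topologically. By the chain rule, each contains a node $v$ whose entropy given the earlier nodes of that clique is at most $H(P)/b$. Select one such node per clique.

Let $Q$ make all unselected nodes independent fair coins. Let it draw each selected $v$ from its conditional distribution under $P$ given the earlier nodes of its clique. Then $Q\in\mathcal M(B)$. Indeed, each of these earlier nodes is either a parent of $v$ or can copy its coin from the hidden parent it shares with $v$, and it serves only one selected node. Hence
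$$D(P\|Q)\le(n-b)+b\cdot\frac{H(P)}b-H(P)=n-b.$$

*Case 2: fewer are removed.* Then a set $V'$ of at least $n-b^2\ge b^2$ nodes contains no clique of size $b$. Write $P$ in the form (1) for $G$. Every reach in $G$ is a clique of the ancestral graph. So each noise $U_a$ occurs in $\Gamma(v)$ for at most $b$ nodes $v\in V'$.

Put $h_v=H(X_v\mid X_{\mathrm{pa}(v)})\le1$, and order the noises arbitrarily. We argue as in [19]. By (1) and the independence of the noises,
$$h_v=I(X_v;U_{\Gamma(v)}\mid X_{\mathrm{pa}(v)})\le I(X;U_{\Gamma(v)})\le\sum_{a\in\Gamma(v)}I(X;U_a\mid U_{<a}).$$
Summing gives $\sum_{v\in V'}h_v\le b\,I(X;U)\le b\,H(P)$.

The members of $\mathrm{pa}(v)$ in $G$ are parents of $v$ in $B$. So $Q=\prod_vP(x_v\mid x_{\mathrm{pa}(v)})$ lies in $\mathcal M(B)$, and
$$D(P\|Q)=\sum_vh_v-H(P)\le\sum_{v\notin V'}h_v+\Big(1-\frac1b\Big)\sum_{v\in V'}h_v\le n-\frac{|V'|}b\le n-b.$$
Theorem 1 is proved. ∎

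## 4 From Pairs to Larger Common Causes

**Theorem 2.**

*(i) Let $2\le r\le n-2$ and $q=2^\ell$. Then*
$$\ell\,(\sqrt n-\sqrt{r-1})^2-O\big(rn^r\log(n\ell)\big)\ \le\ \Delta_r(n,q)\ \le\ \ell\,\big((\sqrt n-\sqrt{r-1})^2+r\big)+O_n(1).$$
*The implied constant on the left is absolute. The one on the right depends only on $n$.*

*(ii) Let the visible variables be binary, and let $r=\lfloor\log n/(2\log\log n)\rfloor$. For all large $n$, some strictly positive faithful $P\in\mathcal M(G_n)$ satisfies $D(P\|B)\ge n-o(n)$ for every network $B$ of order $r$ that matches $G_n$.*

For $r=2$ and $\ell\to\infty$, claim (i) places $\Delta_2(n,q)/\log q$ between $n-2\sqrt n+1$ and $n-2\sqrt n+3$. Finner's inequality gives the lower bound $n/2-1$.

### 4.1 The lower bound

We use a crude form of sequential rejection sampling (compare [9]). For each source draw an infinite sequence of independent copies. A *pattern* is a vector $d$ of nonnegative integers indexed by the sources. Its *box* is the product, over all $e$, of the first $2^{d_e}$ copies of $\lambda_e$.

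**Lemma 6.** *Let $A$ be a set of joint values of $\sigma$ independent sources, with probability at least $2^{-t}$. Suppose that $t\ge0$ is an integer and $t+\sigma\le L$. With probability at least $2^{-\sigma}$, the box of some pattern with $\sum_ed_e\le t+\sigma(2+\lceil\log L\rceil)$ meets $A$.*

*Proof.* We use induction on $\sigma$. The case $\sigma=0$ is trivial.

Let $\psi=\Pr(A\mid\lambda_1)$. The values $\psi\le2^{-t-1}$ contribute at most $2^{-t-1}$ to its mean. So for some $j\in\{0,\dots,t\}$, the event $2^{-j-1}<\psi\le2^{-j}$ has probability at least $2^{j-t-1}/L$.

Put $d_1=t+1-j+\lceil\log L\rceil$. With probability at least $1/2$, one of the first $2^{d_1}$ copies of $\lambda_1$ falls in this event. Apply the induction hypothesis to the corresponding section of $A$, with $t'=j+1\le t+1$. Since $d_1+t'=t+2+\lceil\log L\rceil$, the claim follows. ∎

The model $\mathcal S_r(n,q)$ has $\sigma\le n^r$ sources. Put $L=n\ell+\sigma$ and $c=\sigma(2+\lceil\log L\rceil)$. Choose an integer $s=O(rn^r\log(n\ell))$ with
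$$s\ge c,\qquad2^s\ge4n\ell,\qquad2^s\ge2^\sigma(n\ell+c+1)^\sigma.$$
Put
$$m=\sqrt{(r-1)n}-(r-1),\qquad t=\Big\lfloor\frac{\ell mn}{m+r-1}\Big\rfloor-3s.$$
We have $m\ge1$, because $(r-1)n\ge(r-1)(r+2)\ge r^2$. Also
$$\frac{mn}{m+r-1}-m=(\sqrt n-\sqrt{r-1})^2.\tag{3}$$
If $t<0$ the asserted lower bound is trivial, so assume $t\ge0$.

Consider a pattern with total at most $t+c$. Call node $i$ *heavy* if $\sum_{e\ni i}d_e>m\ell$, and *light* otherwise. Let $h$ be the number of heavy nodes. Let $u$ be the sum of $d_e$ over the sources that contain a light node, and let $v$ be the sum over the other sources.

A source of the first kind contains at most $r-1$ heavy nodes. Hence $m\ell h\le(r-1)u+rv$. We claim that
$$u\le\ell(n-h)-2s.\tag{4}$$
Otherwise, using $m\ge1$, we would have
$$m\ell n<m(u+2s)+(r-1)u+rv\le(m+r-1)(u+v+2s)\le(m+r-1)(t+3s)\le m\ell n,$$
which is impossible.

Given $Q\in\mathcal S_r(n,q)$, draw the sequences of copies. Independently draw a uniform pattern with total at most $t+c$. Let $F$ be the set of strings that agree on the light nodes with the output of some point of the box. This set has three properties.

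- The light outputs take at most $2^u$ joint values on the box. By (4), $F$ has density at most $2^{-2s}$.
- If $Q(x)\ge2^{-t}$, then Lemma 6 and the choice of $s$ give $\Pr(x\in F)\ge2^{-s}$.
- $F$ is determined by the pattern and by the outputs of the light nodes as functions of the copy numbers. These tables take at most $n\ell\,2^{m\ell}$ bits. So the family $\mathcal F$ of all sets that arise, over all $Q$, has $\ln|\mathcal F|\le s+n\ell\,2^{m\ell}\le2^{\lceil m\ell\rceil+s}$.

Lemma 2 with $a=\lceil m\ell\rceil+s$, together with (3), now gives
$$\Delta_r(n,q)\ \ge\ t-1-\lceil m\ell\rceil-3s\ \ge\ \ell(\sqrt n-\sqrt{r-1})^2-6s-3 .$$

### 4.2 The upper bound

Most nodes will output uniform symbols. A few nodes, the *hubs*, see hashes of these symbols and use them to predict their own values, as in Slepian–Wolf coding [17].

Fix $P$ and bijections $\pi_j:[q]\to\{0,1\}^\ell$. A *plan* consists of a set $T$ of $h\ge r$ hubs and a set $S_i\subseteq[n]\setminus T$ for each hub $i$. It defines a member of $\mathcal S_r(n,q)$ as follows.

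- **A)** Each $j\notin T$ outputs an independent uniform symbol $X_j$. The uniform string $\pi_j(X_j)$ is cut into $h$ blocks whose lengths differ by at most one.
- **B)** The hubs are numbered cyclically. The $a$-th block of node $j$ is a source shared by $j$ and the hubs $a,\dots,a+r-2$. Each hub thus sees at least $\alpha\ell-r$ bits of each $\pi_j(X_j)$, where $\alpha=(r-1)/h$.
- **C)** Hub $i$ draws $y$ from $P$, conditioned on $\pi_j(y_j)$ agreeing with the bits it sees for all $j\in S_i$. It outputs $y_i$. If the condition has probability zero, the output is arbitrary.

We also allow the trivial plan, in which all outputs are independent and uniform.

Now run all plans independently. Let each node privately pick a uniform plan and report its value under that plan. (A similar way of mixing appears in [14].) The resulting law $Q$ lies in $\mathcal S_r(n,q)$. The number of plans is bounded in terms of $n$, so for every plan
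$$\log\frac1{Q(x)}\le\log\frac1{Q_{\rm plan}(x)}+O_n(1).$$

Choose the $\pi_j$ independently and uniformly. Fix $x$ with $P(x)>0$, define $m\ge0$ by $P(x)=q^{-m}$, and put $h=\lfloor(r-1)n/(m+r-1)\rfloor$. We show that
$$\mathbb E_\pi\log\frac1{Q(x)}\le\ell\,(n-h+r-1)+O_n(1).\tag{5}$$
If $h\le r-1$, the trivial plan gives (5). So let $h\ge r$.

Call $S\subseteq[n]$ *spread* if $P(x_{S'})\le q^{-\alpha|S'|}$ for all $S'\subseteq S$. This is a pointwise version of the blockwise density of [8]. Let $S^*$ be a maximal spread set. From $P(x)\le P(x_{S^*})$ we get $|S^*|\le m/\alpha\le n-h$. We can therefore choose $h$ hubs outside $S^*$. By maximality, each hub $i$ has a set $S_i\subseteq S^*$ with
$$P(x_{S_i\cup\{i\}})>q^{-\alpha(|S_i|+1)}.$$
These sets form our plan, which does not depend on $\pi$.

Suppose that the nodes outside $T$ output their values in $x$. Let $\omega_i$ be the $P$-probability of the condition in step C. Then hub $i$ outputs $x_i$ with probability at least $P(x_{S_i\cup\{i\}})/\omega_i$.

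The images under $\pi_j$ of two distinct symbols agree on the bits seen by $i$ with probability at most $2^rq^{-\alpha}$. Classify $y$ by the set $S\subseteq S_i$ on which it equals $x$. Since $S_i$ is spread,
$$\mathbb E_\pi\,\omega_i\le\sum_{S\subseteq S_i}P(x_S)\,(2^rq^{-\alpha})^{|S_i\setminus S|}\le2^{(r+1)n}q^{-\alpha|S_i|}.$$
By Jensen's inequality, each hub contributes at most $\alpha\ell+(r+1)n$ to $\mathbb E_\pi\log(1/Q_{\rm plan}(x))$. The other nodes contribute $\ell(n-h)$. As $\alpha h=r-1$, this proves (5).

By the inequality of arithmetic and geometric means,
$$m+h\ \ge\ m+\frac{(r-1)n}{m+r-1}-1\ \ge\ 2\sqrt{(r-1)n}-r.$$
So (5) gives
$$\mathbb E_\pi\log\frac{P(x)}{Q(x)}\le\ell\,\big((\sqrt n-\sqrt{r-1})^2+r\big)+O_n(1).$$
Average over $x\sim P$ and fix a choice of $\pi$ that is no worse than the mean. This proves claim (i).

### 4.3 Binary variables

For claim (ii), split the $n'$ variables $X_i$ of $G_n$ into $N=\lfloor\log n\rfloor$ groups of $\ell=\lfloor n'/N\rfloor$ bits, and ignore the remainder. A source with at most $r$ children meets at most $r$ groups. So the marginal on the groups of any member of $\mathcal S_r(n',2)$ lies in $\mathcal S_r(N,2^\ell)$.

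Taking marginals does not increase divergence. For large $n$ we have $2\le r\le N-2$, so claim (i) gives
$$\Delta_r(n',2)\ \ge\ \ell N\big(1-\sqrt{r/N}\big)^2-O(rN^r\log n).$$
Here $\ell N=n-O(\log n)$, $r/N\to0$ and $N^r\le\sqrt n$. The right side is therefore $n-o(n)$, and Lemma 1 finishes the proof of Theorem 2. ∎

## 5 Summary and Outlook

Pairwise hidden variables can keep every dependency and independency of $n$ binary variables and still lose all but $O(\sqrt n\log^2n)$ of the $n$ bits. As long as the dependencies and independencies must be kept, this cannot be repaired by reorienting edges, by guessing more pairwise hidden variables, or by giving them more states. The exponent $1/2$ is optimal. Saving a fixed fraction of the bits in the worst case requires hidden variables that reach more than $\log n/(2\log\log n)$ visible nodes.

These are worst-case results. The hard distribution is obtained by random choice, and its hidden variable may need $2^{O(\sqrt n\log^2n)}$ states. Its dependence on the auxiliary variables is nonzero but may be very weak, so the statement about the output of CI assumes exact independence tests.

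Three questions remain. We do not know whether the factor $\log^2n$ in Theorem 1 can be removed, or whether an explicit distribution attains the bound. We also do not know whether the saving of order $\sqrt{rn}$, found here for large alphabets, is correct for binary variables when $r\ge3$.

## References

1. N. Ay, A. Knauf. Maximizing multi-information. *Kybernetika* 42, 2006.
2. A. El Gamal, E. van der Meulen. A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Trans. Inform. Theory* 27, 1981.
3. R. J. Evans. Graphical methods for inequality constraints in marginalized DAGs. *Proc. IEEE MLSP*, 2012.
4. R. J. Evans. Graphs for margins of Bayesian networks. *Scand. J. Statist.* 43, 2016.
5. R. J. Evans. Margins of discrete Bayesian networks. *Ann. Statist.* 46, 2018.
6. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.
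7. T. Fritz. Beyond Bell's theorem: correlation scenarios. *New J. Phys.* 14, 2012.
8. M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45, 2016.
9. P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56, 2010.
10. M. A. Kłopotek. Learning belief network structure from data under causal insufficiency. arXiv:1705.10308.
11. C. Meek. Strong completeness and faithfulness in Bayesian networks. *Proc. UAI*, 1995.
12. P. B. Miltersen. The bit probe complexity measure revisited. *Proc. STACS*, 1993.
13. G. Montúfar, J. Rauh, N. Ay. Maximal information divergence from statistical models defined by neural networks. arXiv:1303.0268.
14. M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin, N. Brunner. Limits on correlations in networks for quantum and no-signaling resources. arXiv:1901.08287.
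15. T. Richardson, P. Spirtes. Ancestral graph Markov models. *Ann. Statist.* 30, 2002.
16. D. Rosset, N. Gisin, E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.* 18, 2018.
17. D. Slepian, J. K. Wolf. Noiseless coding of correlated information sources. *IEEE Trans. Inform. Theory* 19, 1973.
18. P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search.* Springer, 1993.
19. B. Steudel, N. Ay. Information-theoretic inference of common ancestors. arXiv:1010.5720.
20. J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172, 2008.
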